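# Mass confinement for the semigroup of online principal component analysis: a criterion and the lifetime of the sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when online principal component analysis (PCA) keeps the sign of its output, that is, when its Markov semigroup confines mass to one side of the sphere. For irreducible data and any step size, this happens exactly when the data points can be given signs so that no two form an obtuse angle. No finite list of moments decides this property. For generic finite data without it, we find the exponential order of the mean time between sign reversals. For Gaussian data we prove an Eyring–Kramers formula with an explicit constant for the discrete algorithm itself, in any dimension and for any number of components. Already in the plane, its exponent exceeds that of the diffusion approximation by a factor that can be arbitrarily large.

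## 1 Introduction

Online PCA estimates the leading eigenvectors of a covariance matrix from a stream of samples [15, 16]. With a small constant step size $\eta$, its output is a Markov chain on the sphere that spends most of its time near one of two unit eigenvectors $\pm u$. Both describe the same component, but every projection computed from the output changes sign when the chain passes from one to the other.

Feng, Li and Liu [5] studied the semigroups of stochastic gradient descent (SGD) and online PCA side by side, and approximated both by diffusions. One property that they prove for SGD, mass confinement [5, Theorem 2.1(iv)], has no counterpart in their treatment of online PCA. Mass cannot escape to infinity on a sphere, but it can cross to the opposite side. We ask which data prevent this, and how long the sign lasts otherwise.

Section 2 answers the first question and finds the exponential order of the lifetime for finite data. Section 3 treats Gaussian data with covariance eigenvalues $\lambda_1>\dots>\lambda_d>0$. For the first component, the mean number of steps between reversals is, as $\eta\to0$,
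$$
\tau_\eta\sim\frac{\pi}{(\lambda_1-\lambda_2)\eta}\prod_{j\ge3}\sqrt{\frac{\lambda_1(\lambda_2-\lambda_j)}{\lambda_2(\lambda_1-\lambda_j)}}\;\exp\left[\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)\Big(\frac1\eta+\lambda_1+\lambda_2+\frac12\sum_j\lambda_j\Big)\right].\tag{1.1}
$$

The closest general result is due to Guivarc'h and Le Page [9]. A strongly irreducible, proximal random matrix product has two ergodic measures on the sphere if it preserves a proper convex cone, and one otherwise. The existence of a common invariant cone is undecidable for general matrices [18]. For online PCA we reduce it to the signs of the Gram matrix.

Diffusion approximations of online PCA are developed further in [12, 13], and sign reversal for a noisy continuous-time Oja flow is discussed in [21]. Shirokoff and Zaleski [19] showed that a diffusion can miscount the invariant measures of SGD for separable losses. Transition times of SGD are known on the logarithmic scale [1]. Formulas with a constant have been proved for reversible diffusions [3] and for random walks with a given Gibbs measure [11], and [2] predicts a correction for general diffusions. We know of no earlier such formula for a stochastic gradient algorithm driven by its own sampling noise.

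## 2 The semigroup on the sphere

Let $d\ge2$, and let $\xi(n)$ be independent samples from a law $\nu$ on $\mathbb R^d$. The algorithm and its Markov operator are
$$
w^n=\mathbb Q(g_{\xi(n)}w^{n-1}),\qquad S\varphi(w)=\mathbb E\,\varphi(\mathbb Qg_\xi w),\tag{2.1}
$$
where $g_\xi=I+\eta\xi\xi^T$ and $\mathbb Qv=v/|v|$. The dual operator $S^*$ evolves the law of $w^n$.

Put $\Xi=\operatorname{supp}\nu\setminus\{0\}$. The *Gram graph* joins $\xi,\xi'\in\Xi$ when $\xi\cdot\xi'\ne0$.

**Assumption 2.1.** The set $\Xi$ spans $\mathbb R^d$ and its Gram graph is connected.

If this fails, $\mathbb R^d$ splits into orthogonal subspaces preserved by every update. We impose the assumption throughout this section.

Call $\nu$ *balanced* if the points of $\Xi$ can be multiplied by signs so that all their inner products are nonnegative. Such signs do not change $g_\xi$. Propagating signs along paths shows that $\nu$ is unbalanced exactly when the product of the inner products around some cycle is negative [10]. For $N$ data points, this can be checked in $O(N^2d)$ operations.

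### 2.1 The semigroup and mass confinement

A closed set is *invariant* if each map $\mathbb Qg_\xi$, $\xi\in\Xi$, sends it into itself. We use the same word for sets of tuples, with all entries updated by the same sample. Since $g_\xi^n=I+t_n\xi\xi^T$ with $t_n\uparrow\infty$,
$$
\mathbb Qg_\xi^ny\to\operatorname{sgn}(\xi\cdot y)\,\mathbb Q\xi\qquad\text{if }\xi\cdot y\ne0.\tag{2.2}
$$

**Lemma 2.1.**

(i) Every invariant probability measure gives zero mass to proper subspaces.

(ii) For each $\xi\in\Xi$, every nonempty closed invariant subset of $(\mathbb S^{d-1})^l$ contains a point whose entries all lie in $\{\mathbb Q\xi,-\mathbb Q\xi\}$.

*Proof.* (i). We use Furstenberg's argument [7]. Suppose that some proper subspace has positive mass, and consider such subspaces of least dimension. Any two meet in a null set, so the largest mass is attained, by finitely many of them.

For a maximizer $U$, we have $\mu(U)=\mathbb E\mu(g_\xi^{-1}U)$. Hence $g_\xi$ permutes the maximizers for almost every $\xi$. Some power $I+t_n\xi\xi^T$ then preserves $U$, which forces $\xi\in U\cup U^\perp$. This contradicts Assumption 2.1.

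(ii). Let $(y_1,\dots,y_l)$ be in the set. For each $i$, choose a path in the Gram graph that starts at a point not orthogonal to $y_i$ and ends at $\xi$. List the vertices of these paths consecutively as $\zeta_1,\dots,\zeta_L$. The polynomial
$$
(r_1,\dots,r_L)\mapsto\xi\cdot(I+r_L\zeta_L\zeta_L^T)\cdots(I+r_1\zeta_1\zeta_1^T)y_i
$$
is nonzero, because the monomial belonging to the $i$th path has a nonzero coefficient. Powers of $g_{\zeta_j}$ realize infinitely many values of $r_j$. We can therefore choose the powers so that none of the $l$ polynomials vanishes. Now apply (2.2). ∎

**Theorem 2.1.** Let $\eta>0$ be arbitrary.

(i) (Mass confinement) Suppose that $\nu$ is balanced, and choose the signs accordingly. Put
$$
K=\{w\in\mathbb S^{d-1}:\ \xi\cdot w\ge0\text{ for all }\xi\in\Xi\}.
$$
Then $K$ and $-K$ are disjoint invariant sets, and from any initial point the chain almost surely enters one of them. There are exactly two ergodic invariant measures, one on each set.

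(ii) (Loss of the sign) Suppose that $\nu$ is unbalanced. Then the invariant probability measure is unique. For every initial point and every $v\ne0$, the sequence $v\cdot w^n$ almost surely changes sign infinitely often.

(iii) (Level crossing) If $\Xi=\{\xi_1,\dots,\xi_N\}$, then $\nu$ is balanced if and only if the top eigenvalue of $\Sigma(p)=\sum_ip_i\xi_i\xi_i^T$ is simple for all positive weights $p$.

*Proof.* Fix $\xi_0\in\Xi$. We first show that an invariant probability measure $\mu$ is determined by the number
$$
\theta(\mu)=\int\operatorname{sgn}(x\cdot\xi_0)\,\mu(dx).
$$
Define
$$
h_l^\mu(y_1,\dots,y_l)=\int\prod_{i=1}^l\operatorname{sgn}(x\cdot y_i)\,\mu(dx).
$$
This function is continuous by Lemma 2.1(i). Since $g_\xi$ is symmetric, $\operatorname{sgn}(x\cdot g_\xi y)=\operatorname{sgn}(g_\xi x\cdot y)$. This duality, analogous to Siegmund's [20], turns $S^*\mu=\mu$ into
$$
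h_l^\mu(y_1,\dots,y_l)=\mathbb E\,h_l^\mu(\mathbb Qg_\xi y_1,\dots,\mathbb Qg_\xi y_l).\tag{2.3}
$$

Suppose that $\mu'$ is invariant and $\theta(\mu')=\theta(\mu)$. By (2.3), the set where $|h_l^\mu-h_l^{\mu'}|$ is largest is closed and invariant. It contains a point with entries $\pm\mathbb Q\xi_0$, and there the difference is zero. Thus $\mu$ and $\mu'$ agree on finite intersections of open hemispheres, so $\mu=\mu'$.

We also need a recurrence property. Suppose that an open set $O$ meets every nonempty closed invariant set. Then $O$ meets the forward orbit of each point, so it is reached from each point with positive probability. By continuity and compactness, the number of steps and the probability can be bounded uniformly. Hence $O$ is almost surely visited infinitely often.

(i). The set $K$ contains the normalized data, and $K\cap(-K)=\emptyset$ because the data span. It is invariant because
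$$
\xi'\cdot g_\xi w=\xi'\cdot w+\eta(\xi'\cdot\xi)(\xi\cdot w).
$$
The compact sets $\pm K$ thus carry invariant measures $\mu_\pm$, and $\theta(\mu_\pm)=\pm1$ by Lemma 2.1(i). Every invariant probability measure is therefore a mixture of these two.

Starting at $\mathbb Q\xi_0$, apply the samples along a walk in the Gram graph that begins at $\xi_0$ and visits a basis of $\mathbb R^d$. Each step adds a positive multiple of the current sample. The result is interior to the cone generated by the data, hence interior to $K$. By Lemma 2.1(ii), the recurrence property applies to the interior of $K\cup(-K)$.

(ii). Every $\xi\in\Xi$ lies on a closed walk with a negative product of inner products. Applying (2.2) along this walk exchanges $\mathbb Q\xi$ and $-\mathbb Q\xi$. So every nonempty closed invariant set contains both points.

This applies to the set where the odd function $h_1^\mu$ is largest. It follows that $h_1^\mu=0$ and $\theta(\mu)=0$, which proves uniqueness. Since the data span, the recurrence property applies to both hemispheres $\{\pm v\cdot w>0\}$.

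(iii). The matrices $\Sigma(p)$ and $(\sqrt{p_ip_j}\,\xi_i\cdot\xi_j)_{i,j}$ have the same nonzero eigenvalues, with multiplicity. In the balanced case the second is nonnegative and irreducible. By the Perron–Frobenius theorem, the top eigenvalue of $\Sigma(p)$ is simple and has an eigenvector that is a positive combination of the data.

For the converse we use the sign-change argument of Longuet-Higgins [14]. A negative cycle defines a loop along edges of the simplex of weights. Apply the preceding paragraph to two adjacent points $\xi,\xi'$. Along their edge the top eigenvalue stays simple, and its unit eigenvector moves continuously from $\mathbb Q\xi$ to $\operatorname{sgn}(\xi\cdot\xi')\mathbb Q\xi'$. After the whole loop it has changed sign.

The loop contracts to the barycenter through positive weights. If the top eigenvalue stayed simple, the eigenvectors would form a line bundle over a disk. Such a bundle is trivial, which contradicts the change of sign. ∎

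### 2.2 The lifetime of the sign

Suppose that $\Sigma=\mathbb E\xi\xi^T$ has a simple top eigenvalue, with unit eigenvector $u$ and spectral gap $\gamma$. Call the sets $\{\pm u\cdot w\ge1/2\}$ the *caps*. A *reversal* is a step at which the chain enters one cap, having last visited the other. For the stationary chain, put
$$
\tau_\eta=1/\Pr(\text{a reversal occurs at step }1).
$$
By the ergodic theorem, this is the long-run mean number of steps between reversals. For balanced finite data, $u\cdot w$ has one sign on $K$, so $\tau_\eta=\infty$.

Let $\nu=\sum_i\nu_i\delta_{\xi_i}$ be finitely supported. A *control* is a measurable path $p$ of probability weights on a bounded interval $[0,T]$. Its cost is
$$
J(p)=\int_0^TH(p_t)\,dt,\qquad H(p)=\sum_ip_i\log(p_i/\nu_i).
$$
Let $G_p$ be the value at $T$ of the solution of $\dot G=\Sigma(p_t)G$, $G(0)=I$.

**Theorem 2.2.** Suppose that $\nu$ is finitely supported and unbalanced, and that the data points not orthogonal to $u$ span $\mathbb R^d$. Then
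$$
\lim_{\eta\to0}\eta\log\tau_\eta=\Delta_\nu:=\inf\{J(p):\ u\cdot G_pu<0\}\in(0,\infty).
$$

*Proof.* We adapt the Freidlin–Wentzell argument [6]. On $[0,T]$, the product of the sample matrices is within $O(\eta)$ of the solution whose control puts all its weight on $\xi(j)$ during the $j$th interval of length $\eta$. The solution depends continuously on $t\mapsto\int_0^tp$ in the uniform norm. Mogulskii's theorem [4, Theorem 5.1.2] gives these integrated controls a large deviation principle with speed $1/\eta$ and good rate function $J$. By contraction, the matrix paths satisfy one too. It applies to all initial points at once.

Each $g_\xi$ is produced by a control of finite cost, so $\Delta_\nu<\infty$ by Theorem 2.1(ii). Along a controlled path, let $s=u\cdot w$. While $s$ lies in a fixed compact subinterval of $(0,1)$, Pinsker's inequality gives
$$
\dot s\ge\gamma s(1-s^2)-C|p_t-\nu|\ge c-C'H(p_t).\tag{2.4}
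$$
Crossing that interval downwards has a cost bounded below, so $\Delta_\nu>0$.

Fix $\varepsilon>0$. If $u\cdot w=0$, the numbers $(\xi_i\cdot u)(\xi_i\cdot w)$ have mean zero and do not all vanish. One of them is negative, and we may use that sample for a short time. By compactness, for small $\delta>0$,
$$
u\cdot w\le\delta\quad\Longrightarrow\quad u\cdot G_pw<0\ \text{ for some }p\text{ with }J(p)\le\varepsilon.\tag{2.5}
$$
Let $U$ be the closed $\delta$-neighborhood of $\{u,-u\}$, and let $Z=\{|u\cdot w|\le\delta\}$.

By (2.5), followed by the free control $p=\nu$, every point can be steered into the interior of $U$ at cost at most $\varepsilon$. Finitely many controls suffice, by compactness. For small $\eta$, the mean time to reach $U$ is thus at most $e^{2\varepsilon/\eta}$, uniformly in the initial point. Kac's formula gives $\mu(U)\ge e^{-3\varepsilon/\eta}$ for the invariant measure $\mu$.

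Some control of cost at most $\Delta_\nu+\varepsilon$ takes $u$ into the interior of the negative cap. If $\delta$ is small, it produces a reversal from every point of $U$. The large deviation lower bound then gives $\limsup\eta\log\tau_\eta\le\Delta_\nu+4\varepsilon$.

Conversely, suppose that a control $p$ takes some $w$ with $|w-u|\le\delta$ into $Z$. Extend it by (2.5) to obtain a matrix $G$ with $u\cdot Gw<0$. Then $u\cdot\mathbb QG^Tu\le\delta$, and $G^T$ is produced by the time-reversed control. A second use of (2.5) shows that $J(p)+2\varepsilon\ge\Delta_\nu$. By (2.4), staying in the closure of the complement of $U\cup Z$ for a sufficiently long fixed time costs more than $\Delta_\nu$.

An excursion from $U$ therefore reaches $Z$ with probability at most $e^{-(\Delta_\nu-3\varepsilon)/\eta}$. Decomposing the stationary chain into excursions gives $\mu(Z)\le e^{-(\Delta_\nu-5\varepsilon)/\eta}$. The steps have size $O(\eta)$, so $Z$ is visited between any two reversals. Hence $1/\tau_\eta\le\mu(Z)$. Let $\varepsilon\to0$. ∎

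### 2.3 The diffusion approximation

The second-order diffusion in [5, Theorem 3.1] has drift $(I-ww^T)\Sigma w+O(\eta)$. Its covariance is the tangential part of $\eta\operatorname{var}(\xi\xi^Tw)$. All its coefficients are determined by the second and fourth moments of $\nu$. No approximation built from finitely many moments can detect confinement.

**Proposition 2.1.** For every $l$, there are two centered, compactly supported laws satisfying Assumption 2.1 whose moments agree up to order $l$, and of which exactly one is balanced.

*Proof.* Let $\nu$ be uniform on the union of two small balls centered at $\pm e_1$. This law is balanced. Let $\nu'$ be a symmetric unbalanced law with compact support. Polynomials of degree at most $l$ form a finite-dimensional subspace of $L^2(\nu)$. So one of them, $q$, satisfies $\int\phi q\,d\nu=\int\phi\,d\nu'$ for every $\phi$ in this subspace.

For small $t>0$, the measure $(1-tq)\nu+t\nu'$ is a probability law with the required moments. Its support contains that of $\nu'$, so it is unbalanced. ∎

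### 2.4 A specific example

Take three equally likely unit vectors in the plane, at angles $-\vartheta,0,\vartheta$ with $0<\vartheta<\pi/3$. Give them random signs to center the data. The spectral gap is $(1+2\cos2\vartheta)/3>0$, and the product of the three inner products is $\cos^2\vartheta\cos2\vartheta$.

Mass is therefore confined exactly when $\vartheta\le\pi/4$. For $\vartheta>\pi/4$, the weights $(p,1-2p,p)$ with $p=1/(4\sin^2\vartheta)$ make the covariance isotropic, as in Theorem 2.1(iii).

At angle $\alpha$, the sample at angle $\beta$ produces the velocity $\frac12\sin2(\beta-\alpha)$. The three velocities are never all equal. So the diffusion is elliptic and has a single invariant measure on both sides of the threshold.

## 3 The semigroups from Gaussian data

Gaussian data are unbalanced. We compute their lifetime for a slightly larger class, which includes Gaussians restricted to a ball and hence bounded data as in [5].

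**Assumption 3.1.** The law $\nu$ has density $\psi(|\xi|)e^{-\xi^TA\xi/2}$. Here $\psi\ge0$ is bounded and $A=\operatorname{diag}(a_1,\dots,a_d)$, with $0<a_1<\dots<a_d$.

From now on, subscripts on $\xi$ denote coordinates. Put $\lambda_i=\mathbb E\xi_i^2$ and $\ell_i=\frac12\mathbb E|\xi|^2\xi_i^2$. Integration by parts along rotations of the $(i,j)$ plane gives
$$
\mathbb E\big[|\xi|^r(\xi_i^2-\xi_j^2)\big]=(a_j-a_i)\,\mathbb E\big[|\xi|^r\xi_i^2\xi_j^2\big],\qquad r\ge0.\tag{3.1}
$$
Thus both $\lambda_i$ and $\ell_i$ are strictly decreasing in $i$.

Fix $1\le k<d$. The algorithm for $k$ components [16] multiplies orthonormal vectors $w_1,\dots,w_k$ by $g_\xi$ and then applies Gram–Schmidt. As in [17], we follow their exterior product $\omega=w_1\wedge\dots\wedge w_k$. It lies in the oriented Grassmannian $\mathcal G$, which is the sphere when $k=1$. Its update is
$$
\omega'=\mathbb Q(\omega+\eta B_\xi\omega),\qquad B_\xi\omega=\xi\wedge\iota_\xi\omega,\tag{3.2}
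$$
where $\iota_\xi$ is contraction with $\xi$. The operator $B_\xi$ is symmetric and positive semidefinite. We again write $S$ for the Markov operator.

Put
$$
\mathbf e=e_1\wedge\dots\wedge e_k,\qquad \mathbf f=e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1},
$$
$$
s(\omega)=\langle\omega,\mathbf e\rangle,\qquad D(\omega)=1-\langle\omega,\mathbf e\rangle^2-\langle\omega,\mathbf f\rangle^2.
$$
The caps are now $\{\pm s\ge1/2\}$, and $\tau_{\eta,k}$ is defined as in Section 2.2. The constants in our formula are
$$
\Delta=a_{k+1}-a_k,\qquad\gamma=\lambda_k-\lambda_{k+1},\qquad b=\frac{\ell_k-\ell_{k+1}}\gamma,
$$
$$
\Gamma=\Bigg(\prod_{i<k}\frac{a_k-a_i}{a_{k+1}-a_i}\prod_{j>k+1}\frac{a_j-a_{k+1}}{a_j-a_k}\Bigg)^{1/2}.
$$
By (3.1), $\mathbb E\xi_k^2\xi_{k+1}^2=\gamma/\Delta$. Constants $c,C$ below depend only on $\nu$ and $k$.

### 3.1 The dual semigroup and its properties

Let $P_\omega$ be the orthogonal projection onto the subspace of $\omega$. Define a potential and a reference probability measure by
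$$
V(\omega)=\operatorname{tr}(AP_\omega)-\sum_{i\le k}a_i,\qquad m(d\omega)=Z_\eta^{-1}e^{-V(\omega)/\eta}\,d\omega.
$$
The function $V$ is a diagonal quadratic form in the coordinates of $\omega$. Its smallest coefficient is $0$, at $\mathbf e$. The next is $\Delta$, attained only at $\mathbf f$. Hence
$$
V\ge\Delta(1-s^2)+cD.\tag{3.3}
$$
Along a trajectory $\omega^0,\omega^1,\dots$, put
$$
W_n=\frac12\sum_{j=1}^n|\xi(j)|^2\big(V(\omega^j)-V(\omega^{j-1})\big).
$$

**Lemma 3.1.** For almost every $(\omega,\xi)$ there is a vector $\tilde\xi$ with $|\tilde\xi|=|\xi|$ and
$$
\xi^TA\xi-\tilde\xi^TA\tilde\xi=\big(2/\eta+|\xi|^2\big)\big(V(\omega')-V(\omega)\big).\tag{3.4}
$$
Moreover, for every $n$ and every bounded measurable $\Phi$,
$$
\int\mathbb E_\omega\Phi(\omega^0,\dots,\omega^n)\,m(d\omega)=\int\mathbb E_\omega\big[e^{W_n}\Phi(\omega^n,\dots,\omega^0)\big]\,m(d\omega).\tag{3.5}
$$

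*Proof.* Exclude the null set on which $P_\omega\xi$ equals $0$ or $\xi$. Put $w=\mathbb QP_\omega\xi$ and $w'=\mathbb Qg_\xi w$. The update replaces $w$ by $w'$ and fixes the part of the subspace orthogonal to $w$. That part is also orthogonal to $\xi$. So the reflection $R$ that exchanges $w$ and $w'$ satisfies $R\omega=\omega'$, and
$$
P_{\omega'}-P_\omega=w'w'^T-ww^T.
$$

Let $\tilde\xi=R\xi$. The map $\Theta(\omega,\xi)=(R\omega,R\xi)$ commutes with the orthogonal group, and is therefore an involution. It maps each orbit of that group to itself, so it preserves the unique invariant probability measure on the orbit. Hence it preserves $d\omega\,d\xi$.

Put $\kappa=2/\eta+|\xi|^2$, $z=\xi\cdot w$ and $M=\xi\xi^T+\kappa ww^T$. Since $|g_\xi w|^2=1+\kappa\eta^2z^2$,
$$
w'^TMw'=\frac{z^2(\kappa\eta-1)^2+\kappa(1+\eta z^2)^2}{1+\kappa\eta^2z^2}=z^2+\kappa=w^TMw.
$$
The range of $M$ lies in the plane of $w,w'$. It follows that $w-w'$ is an eigenvector of $M$, so $RMR=M$. Taking the trace against $A$ gives (3.4).

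The change of variables $\Theta$, together with (3.4), proves (3.5) for $n=1$. Iteration proves it for products of functions of single states, and hence for all $\Phi$. ∎

**Remark 3.1.** The involution $\Theta$ has the form of the collision rule for polarizations of matrix KdV solitons [8], with parameters $\kappa$ and $|\xi|^2$.

Formula (3.5) expresses a rare climb to the equator $\{s=0\}$ through a typical descent from it. The next lemma describes that descent and is proved in Appendix A.

**Lemma 3.2.** Let $n=\lceil\eta^{-1}\log^2(1/\eta)\rceil$, and let $\eta\to0$.

(i) For some $p>1$, we have $\sup_\omega\mathbb E_\omega e^{pW_n}\le2$ for all small $\eta$.

(ii) Uniformly in the initial point, $\operatorname{dist}(\omega^n,\{\pm\mathbf e\})\le\eta^{2/5}$ with probability tending to one. The total variation distance between the laws of $P_{\omega^n}$ from any two initial points tends to zero uniformly.

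(iii) Uniformly over initial points with $D(\omega)\le\eta^{2/3}$, we have $W_n+bV(\omega)\to0$ in probability.

(iv) Let $\epsilon^*$ be the sign of the first cap entered within $n$ steps, or $0$ if there is none. If $\omega\to\pm\mathbf f$ and $s(\omega)/\sqrt\eta\to y$, then $\mathbb E_\omega\epsilon^*\to\operatorname{erf}(\sqrt\Delta\,y)$.

### 3.2 The lifetime of the signs

**Theorem 3.1.** Under Assumption 3.1, as $\eta\to0$,
$$
\tau_{\eta,k}=(1+o(1))\,\frac{\pi\Gamma}{\gamma\eta}\,\exp\Big[\Delta\Big(\frac1\eta+b\Big)\Big].
$$

For Gaussian data, $a_i=1/\lambda_i$ and $\ell_i=\frac12\lambda_i\operatorname{tr}\Sigma+\lambda_i^2$. Thus $b=\frac12\operatorname{tr}\Sigma+\lambda_k+\lambda_{k+1}$, and the case $k=1$ is (1.1).

*Proof.* Let $n$ be as in Lemma 3.2. By part (ii), for small $\eta$ there is a unique invariant law $\mu$ that is even under $\omega\mapsto-\omega$, and every even law converges to it in total variation. Symmetrizing an invariant law does not change the frequency of reversals, so we work with $\mu$.

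*Step 1: the invariant density.* By (3.5),
$$
S^{*n}(hm)=(\mathcal Th)\,m,\qquad\mathcal Th(\omega)=\mathbb E_\omega[e^{W_n}h(\omega^n)].
$$
Let $h\ge0$ be even and bounded, with $\int h\,dm=1$. Put $\bar h=\mathbb E_{\mathbf e}h(\omega^n)$. Lemma 3.2(i)–(iii) give $\|\mathcal Th\|_\infty\le2\|h\|_\infty$ and
$$
\mathcal Th=e^{-bV}\bar h+o(1)\|h\|_\infty\quad\text{on }\{D\le\eta^{2/3}\}.\tag{3.6}
$$
The measure $m$ concentrates within distance $\eta^{2/5}$ of $\pm\mathbf e$. Since $\int\mathcal Th\,dm=1$, we obtain $\bar h=1+o(1)\|h\|_\infty$.

Now split the expectation defining $\mathcal Th$ according to whether $e^{W_n}\le L$. For a large fixed $L$ and small $\eta$,
$$
\|\mathcal Th\|_\infty\le L\bar h+\big(2L^{1-p}+o(1)\big)\|h\|_\infty\le L+\tfrac12\|h\|_\infty.
$$
Iterating from $h=1$ shows that $\mu$ has a density at most $2L$ with respect to $m$. Applying $\mathcal T$ once more selects a version $h$ of this density with
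$$
0\le h\le2L,\qquad h=e^{-bV}+o(1)\quad\text{on }\{D\le\eta^{2/3}\}.\tag{3.7}
$$

*Step 2: a flux identity.* For the stationary chain, let $\epsilon_j$ be the sign of the last cap visited at or before step $j$. Choose a smooth odd function $\chi$ equal to $1$ on $[1,\infty)$, and put $\varphi=\chi(s/\sqrt\eta)$. Then
$$
\epsilon_1\varphi(\omega^1)-\epsilon_0\varphi(\omega^0)=\epsilon_0\big(\varphi(\omega^1)-\varphi(\omega^0)\big)+2\cdot\mathbf 1_{\{\epsilon_1\ne\epsilon_0\}}.
$$
The left side has mean zero. By the Markov property,
$$
2/\tau_{\eta,k}=-\mathbb E\big[\epsilon_0\,(S\varphi-\varphi)(\omega^0)\big].\tag{3.8}
$$

*Step 3: long jumps.* For $0\le t\le1$, let $\omega_t$ be the update of $\omega$ with the sample $t\xi$. We claim that
$$
V(\omega)/\eta+\tfrac12\xi^TA\xi\ \ge\ V(\omega_t)/\eta+\tfrac12a_1|\xi|^2.\tag{3.9}
$$
This is immediate if $V(\omega_t)\le V(\omega)$. Otherwise it follows from (3.4) for $t\xi$ and from $A\ge a_1I$.

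Suppose that $|s(\omega)|>2\sqrt\eta$ and $\varphi(\omega')\ne\varphi(\omega)$. Then $|\xi|^2\ge c\eta^{-1/2}$, and $|s(\omega_t)|=\sqrt\eta$ for some $t$. By (3.3), $V(\omega_t)\ge\Delta(1-\eta)$. Also, $Z_\eta$ is bounded below by a power of $\eta$. So (3.7) and (3.9) show that the region $|s|>2\sqrt\eta$ contributes $o(\eta e^{-\Delta/\eta})$ to (3.8).

*Step 4: the saddles.* On the remaining strip, put $y=s/\sqrt\eta\in[-2,2]$. From (3.2),
$$
s(\omega')-s(\omega)=\eta\big(\langle B_\xi\omega,\mathbf e\rangle-s\langle B_\xi\omega,\omega\rangle\big)+O(\eta^2|\xi|^4).
$$
Note that $\langle B_\xi\mathbf f,\mathbf e\rangle=\xi_k\xi_{k+1}$. By Taylor's formula, $\eta^{-1}(S\varphi-\varphi)$ is bounded on the strip. As $\eta\to0$ and $\omega\to\pm\mathbf f$, it tends to
$$
\gamma y\chi'+\frac{\gamma}{2\Delta}\chi''=\frac\gamma{2\Delta}\,e^{-\Delta y^2}\big(e^{\Delta y^2}\chi'\big)'.\tag{3.10}
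$$

Let $I$ be a set of $k$ indices. Subspaces near the corresponding coordinate subspace $e_I$ are graphs of matrices $(x_{ij})_{i\in I,j\notin I}$, and
$$
V=V(e_I)+\sum_{i\in I,\,j\notin I}(a_j-a_i)x_{ij}^2+O(|x|^4).
$$
Near $\pm\mathbf f$, we have $s=\pm x_{k+1,k}(1+O(|x|^2))$. Apply Laplace's method at the two points $\pm\mathbf e$ for $Z_\eta$, and at the two points $\pm\mathbf f$ on the strip. The bound (3.3) supplies a Gaussian majorant. The mass of $m$ on the strip lies within $O(\sqrt\eta)$ of $\pm\mathbf f$, and its distribution in $y$ is asymptotic to
$$
\Gamma^{-1}\sqrt{\Delta/\pi}\;e^{-\Delta/\eta}\,e^{\Delta y^2}dy.\tag{3.11}
$$

Finally, apply (3.5) to the $n$ steps preceding time $0$. The last cap visited becomes the first cap entered. So the strip contributes to the expectation in (3.8) the amount
$$
\int_{|s|\le2\sqrt\eta}(S\varphi-\varphi)(\omega)\Big(\mathbb E_\omega\big[e^{W_n}h(\omega^n)\epsilon^*\big]+o(1)\Big)\,m(d\omega).
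$$
The $o(1)$ accounts for paths that visit no cap, by Lemma 3.2(i)–(ii). Within $O(\sqrt\eta)$ of $\pm\mathbf f$, Lemma 3.2 and (3.7) show that the inner expectation tends to $e^{-b\Delta}\operatorname{erf}(\sqrt\Delta\,y)$. Combining this with (3.10) and (3.11),
$$
\frac2{\tau_{\eta,k}}=-\frac{\gamma\eta\,e^{-\Delta(1/\eta+b)}}{2\Gamma\sqrt{\pi\Delta}}\left(\int\operatorname{erf}(\sqrt\Delta\,y)\big(e^{\Delta y^2}\chi'\big)'dy+o(1)\right).
$$
Integration by parts gives $-2\sqrt{\Delta/\pi}\int\chi'\,dy=-4\sqrt{\Delta/\pi}$ for the integral. This proves the theorem. ∎

**Remark 3.2.** Near the eigenbasis, the sign of $w_k\cdot e_k$ is the product of the cap signs for $k-1$ and $k$ components. If $1<k<d$ and $a_k-a_{k-1}\ne a_{k+1}-a_k$, this product has lifetime asymptotic to $\min(\tau_{\eta,k-1},\tau_{\eta,k})$. For Gaussian data, the stability of each sign is thus governed by the gaps of $\Sigma^{-1}$.

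### 3.3 The diffusion approximation

For Gaussian data, the algorithm and the diffusion of Section 2.3 both lose their sign. They do so on different exponential scales.

**Proposition 3.1.** Let $d=2$ and $\xi\sim N(0,\operatorname{diag}(\lambda_1,\lambda_2))$, with $\lambda_1>\lambda_2>0$. The mean time $\tilde\tau_\eta$ between reversals of the diffusion satisfies
$$
\lim_{\eta\to0}\eta\log\tilde\tau_\eta=\int_0^1\frac{\gamma\,dr}{\lambda_1\lambda_2+2\gamma^2r(1-r)}<\frac1{\lambda_2}-\frac1{\lambda_1}=\lim_{\eta\to0}\eta\log\tau_\eta.
$$

*Proof.* At $w=(\cos\alpha,\sin\alpha)$, the angular drift is $-\gamma\sin\alpha\cos\alpha+O(\eta)$. The angular variance is $\eta v(\alpha)$, where
$$
v(\alpha)=\operatorname{var}\big((\xi\cdot w)(\xi\cdot w^\perp)\big)=\lambda_1\lambda_2+2\gamma^2\sin^2\alpha\cos^2\alpha.
$$
The scale density is therefore $\exp(U(\alpha)/\eta+O(1))$, with $U(0)=0$ and $U'=2\gamma\sin\alpha\cos\alpha/v$. Laplace's method in the one-dimensional formula for mean passage times gives the exponent $U(\pi/2)$. Substitute $r=\sin^2\alpha$. The inequality follows from $\gamma/(\lambda_1\lambda_2)=1/\lambda_2-1/\lambda_1$. ∎

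For $\lambda_1=1$ and $\lambda_2\to0$, the exponent of the diffusion is asymptotic to $\log(1/\lambda_2)$. That of the algorithm is asymptotic to $1/\lambda_2$.

## Appendix A. Proof of Lemma 3.2

Since $B_\xi\ge0$, we have $|\omega+tB_\xi\omega|\ge1$ for $t\ge0$. The first-order expansion in $\eta$ of a fixed smooth function of $\omega'$ therefore has error $O(\eta^2|\xi|^4)$ for every $\xi$. Note also that $n\eta^2\to0$.

(i). Write $P=P_\omega$. Then
$$
V(\omega')-V(\omega)=2\eta\,\xi^TPA(I-P)\xi+O(\eta^2|\xi|^4).
$$
The matrices $\mathbb E\xi\xi^T$ and $\mathbb E|\xi|^2\xi\xi^T$ are diagonal by symmetry. Using $P^2=P$, we get
$$
\mathbb E[V(\omega')-V(\omega)]=\eta\sum_{i,j}(a_i-a_j)(\lambda_i-\lambda_j)P_{ij}^2+O(\eta^2),\tag{A.1}
$$
$$
\mathbb EW_1=\eta\sum_{i,j}(a_i-a_j)(\ell_i-\ell_j)P_{ij}^2+O(\eta^2)\le C\eta^2.\tag{A.2}
$$
Also $|W_1|\le C\eta|\xi|^4$, and (3.4) gives $W_1\le\frac12(1-a_1/a_d)\,\xi^TA\xi$.

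Choose $p>1$ with $p(1-a_1/a_d)<1$. The inequality $e^x\le1+x+x^2e^{\max(x,0)}$ yields $\mathbb E_\omega e^{pW_1}\le1+C\eta^2$ for all $\omega$. Iterate $n$ times.

(ii). The operator $\mathbb EB_\xi$ has the eigenvalue $\lambda_I=\sum_{i\in I}\lambda_i$ on $e_I$. Its two largest eigenvalues are simple. They are $\Lambda=\lambda_1+\dots+\lambda_k$ on $\mathbf e$ and $\Lambda-\gamma$ on $\mathbf f$. Put
$$
G_j=\frac{(I+\eta B_{\xi(j)})\cdots(I+\eta B_{\xi(1)})}{(1+\eta\Lambda)^j},\qquad\bar G=\mathbb EG_1.
$$
Then $G_j=(\bar G+N_j)G_{j-1}$, where $\|\bar G\|=1$ and the $N_j$ are independent and centered, with $\mathbb E\|N_j\|^2\le C\eta^2$. Cross terms vanish in the squared Frobenius norm, so induction gives
$$
\mathbb E\|G_j-\bar G^j\|^2\le Cj\eta^2,\qquad j\le n.\tag{A.3}
$$
This proves the distance bound for the chain started at $\mathbf e$.

On the second exterior power of $\bigwedge^k\mathbb R^d$, one normalized step multiplies the mean squared length by at most $1-2\gamma\eta+C\eta^2$. Thus $\mathbb E\|\bigwedge^2G_n\|^2$ is smaller than every power of $\eta$.

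We next bound $|G_n\omega|$ from below. Write $\langle G_n\omega,\mathbf e\rangle=\langle G_k\omega,Y\rangle$. Here $Y$ is independent of the first $k$ samples, and $Y\to\mathbf e$ in probability by (A.3). Given $Y$, this is a polynomial in those samples. Its part of degree $2k$ is
$$
\eta^k(1+\eta\Lambda)^{-k}\langle B_{\xi(k)}\cdots B_{\xi(1)}\omega,Y\rangle.
$$
Let $x_i,v_i$ be pairs of principal vectors of the subspaces $\omega$ and $\mathbf e$, with $x_i\cdot v_i\ge0$. At $\xi(i)=x_i+v_i$ and $Y=\mathbf e$, the last inner product has modulus $\prod_i(1+x_i\cdot v_i)^2\ge1$. So the coefficient norm of the polynomial is at least $c\eta^k$ when $Y$ is near $\mathbf e$.

Polynomials $q$ of degree at most $2k$ and coefficient norm one form a compact set, and their zero sets are null. Hence $\Pr(|q|\le\eta)\to0$ uniformly over them. It follows that $|G_n\omega|\ge c\eta^{k+1}$ with probability tending to one, uniformly in $\omega$.

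The sine of the angle between $G_n\omega$ and $G_n\mathbf e$ is at most
$$
\frac{\|\bigwedge^2G_n\|}{|G_n\omega|\,|G_n\mathbf e|}.
$$
So, with probability tending to one, the two chains are within distance $\eta^2$ of each other up to sign. This proves the first claim. The same argument works at step $n-k$.

For the second claim, it remains to compare the laws after $k$ steps from two points at distance at most $\eta^2$. Passing to a subsequence, assume that both points converge to a subspace with projection $P$. Use graph coordinates centered at the first point, with converging coordinate frames, and dilate them by $1/\eta$. From either point, the final position as a function of the $k$ samples converges in $C^1_{\rm loc}$ to
$$
\sum_{j=1}^k(I-P)\xi(j)\xi(j)^TP.
$$
Append the coordinates $P\xi(1),\dots,P\xi(k)$. The resulting limit map is a local diffeomorphism wherever these vectors are independent, which is almost everywhere. By the change of variables formula, both laws converge in total variation to the same limit.

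(iii). Let $\omega_I$ be the coordinates of $\omega$, and let $\mathcal I$ consist of the index sets of $\mathbf e$ and $\mathbf f$. Then
$$
\mathbb E[D(\omega')-D(\omega)]=2\eta\sum_{I\notin\mathcal I,\ J\in\mathcal I}(\lambda_I-\lambda_J)\,\omega_I^2\omega_J^2+O(\eta^2)\le C\eta^2.
$$
Hence $\mathbb ED(\omega^j)\le2\eta^{2/3}$ for $j\le n$ and small $\eta$.

Subtract $b$ times (A.1) from (A.2). The terms with $\{i,j\}=\{k,k+1\}$ cancel by the definition of $b$. Every other off-diagonal entry of $P$ vanishes on the circle $\{D=0\}$, so it is $O(\sqrt D)$. The increments of $W_j-bV(\omega^j)$ therefore have conditional mean $O(\eta D+\eta^2)$ and conditional variance $O(\eta^2)$. Summing over $n$ steps gives
$$
W_n-bV(\omega^n)+bV(\omega)\to0
$$
in probability. By (ii), $V(\omega^n)\to0$ in probability.

(iv). The martingale $M_j=\langle G_j\omega,\mathbf e\rangle$ has the sign of $s(\omega^j)$. Its increments are $\langle N_jG_{j-1}\omega,\mathbf e\rangle$. By (A.3), replacing $G_{j-1}$ with $\bar G^{j-1}$ makes a martingale error of variance $O((n\eta^2)^2)=o(\eta)$.

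Put $r=1-\gamma\eta/(1+\eta\Lambda)$. Then
$$
\bar G^{j-1}\omega=s(\omega)\mathbf e+r^{j-1}\big(\pm\mathbf f+o(1)\big),
$$
uniformly in $j$. Doob's inequality gives, in probability and uniformly for $j\le n$,
$$
\frac{M_j}{\sqrt\eta}=y\pm\sqrt\eta\sum_{i\le j}r^{i-1}\xi_k(i)\xi_{k+1}(i)+o(1).
$$

Let $j_0=\lceil\eta^{-1}\log\log(1/\eta)\rceil$. By the central limit theorem, $M_{j_0}/\sqrt\eta$ converges in law to $N(y,1/(2\Delta))$. Its largest change between steps $j_0$ and $n$ tends to zero in probability.

With probability tending to one, no cap is entered before step $j_0$, because $|s(\omega^j)|\le(1+\eta\Lambda)^j|M_j|$. By (ii), a cap is entered by step $n$ with probability tending to one. Thus $\epsilon^*$ converges in law to the sign of an $N(y,1/(2\Delta))$ variable, and that sign has mean $\operatorname{erf}(\sqrt\Delta\,y)$. ∎

## References

[1] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. *ICML*, 2025.

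[2] F. Bouchet and J. Reygner. Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17, 2016.

[3] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6, 2004.

[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. 2nd ed., Springer, 1998.

[5] Y. Feng, L. Li and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. arXiv:1712.06509.

[6] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. 3rd ed., Springer, 2012.

[7] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.

[8] V. M. Goncharenko and A. P. Veselov. Yang–Baxter maps and matrix solitons. arXiv:math-ph/0303032.

[9] Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.* 52, 2016.

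[10] F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.

[11] C. Landim and I. Seo. Metastability of nonreversible random walks in a potential field and the Eyring–Kramers transition rate formula. *Comm. Pure Appl. Math.* 71, 2018.

[12] C. J. Li, M. Wang, H. Liu and T. Zhang. Diffusion approximations for online principal component estimation and global convergence. arXiv:1808.09645.

[13] J.-G. Liu and Z. Liu. Diffusion approximations of Oja's online principal component analysis. arXiv:2301.01339.

[14] H. C. Longuet-Higgins. The intersection of potential energy surfaces in polyatomic molecules. *Proc. R. Soc. Lond. A* 344, 1975.

[15] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.

[16] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.* 106, 1985.

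[17] T. Pham, A. Rinaldo and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.

[18] V. Yu. Protasov. When do several linear operators share an invariant cone? *Linear Algebra Appl.* 433, 2010.

[19] D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.

[20] D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4, 1976.

[21] Singularities of the Oja–Brockett flow. arXiv:2612.14647.
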